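# On the optimal rate for the infinitesimal variance of a self-exciting jump-diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a stationary one-dimensional diffusion with jumps driven by a multivariate Hawkes process, observed at $n$ equidistant times with step $\Delta$. Its infinitesimal variance given the current state is $g=\sigma^2+a^2f$, where $\sigma$ is the volatility, $a$ the jump coefficient and $f$ the conditional mean of the jump intensity. Amorino, Dion-Blanc, Gloter and Lemler estimate $g$ at a rate close to $(n\Delta)^{-2s/(2s+1)}$ under smoothness $s$. We show that this can be improved to the parametric rate, and no further.

We assume Lipschitz coefficients, with $a$ and $\sigma$ bounded and $\sigma$ bounded away from zero. We also assume moment, mixing and non-degeneracy conditions, which we verify for their model. We construct an estimator whose squared $L^2$ risk on a bounded interval is $O(1/(n\Delta)+\Delta)$, and we prove a lower bound of order $1/(n\Delta)$. The minimax rate is therefore $1/(n\Delta)$ when $n\Delta^2\le 1\le n\Delta$.

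The jump times are not observed and $a$ may vanish. The Hawkes process may be replaced by any counting process that is independent of the Brownian motion and meets the same conditions. The same rate holds for $f$ if $a$ is bounded away from zero on the interval. If the jump rate is instead a function of the current state, the nonparametric rate cannot be improved.

*Keywords:* Jump diffusion, Hawkes process, Minimax rate, Conditional intensity. *AMS:* 62G05, 62M05, 60G55.

## 1 Introduction

We study the equation

$$dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t+a(X_{t-})\,dN_t, \tag{1}$$

where $W$ is a Brownian motion and $N$ is a counting process with intensity $\lambda$, independent of $W$. In the model of Dion, Lemler and Löcherbach [6], $N$ is the sum of the $M$ components of a Hawkes process. The solution is stationary, and the data are $X_0,X_\Delta,\dots,X_{n\Delta}$ with $\Delta\le1$. We want to estimate

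$$f(x)=\mathbb E[\lambda_0\mid X_0=x],\qquad g=\sigma^2+a^2f .$$

### 1.1 Motivation and state of the art

The function $g$ is what normalized squared increments estimate. Amorino, Dion-Blanc, Gloter and Lemler [1] regress these increments on spaces $\mathcal S_m$ of dimension $D_m$ and select $m$ by penalization. Their Theorem 4.3 bounds the empirical risk by a constant times

$$\inf_m\Big\{\inf_{t\in\mathcal S_m}\|t-g\|^2+\frac{D_m^{1+2\varepsilon}}{n\Delta}\Big\}+\Delta^{1-\varepsilon'}+\frac1{n^2\Delta^{3/2}}+\frac1{n\Delta}. \tag{2}$$

If $g$ has smoothness $s$ and $n\Delta^{2-\varepsilon'}\to0$, this gives the rate $(n\Delta)^{-2s/(2s+1+2\varepsilon)}$. Up to $\varepsilon$, it is the rate that Schmisser [16] obtains for Lévy jumps. No lower bound is given in [1]. For $f$, the authors propose a Nadaraya–Watson estimator for $M=1$ that requires the jump times, and they leave its risk open.

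The same authors later estimated the stationary density of $(X,\lambda)$, for $M=1$ and a continuous record showing every jump [2]. There, $\lambda$ can be rebuilt from three parameters. That route is not available here. Jumps carry no component label, those that occur where $a=0$ leave no trace, and we assume no parametric form for $\lambda$.

Parametric rates for a density are known in two other situations, and we borrow from both. One is the occupation density of a process observed continuously [4]. The other is a density that is an average of smooth conditional densities, as for convolutions [8, 15] and for the look-ahead estimator of Henderson and Glynn [11]. We detect jumps by thresholding, as in Mancini [13]. That one increment measures a jump with an error of order $\sqrt\Delta$ is made precise in [5].

### 1.2 Main contribution

Under Assumptions 1–3 below, we show that the whole infimum in (2) can be removed by changing the estimator. The risk is then $O(1/(n\Delta)+\Delta)$, and no smoothness of $g$ has to be assumed (Theorem 3.2). If $a$ is bounded away from zero on the estimation interval, the same bound holds for $f$, from the observations of $X$ alone.

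The term $1/(n\Delta)$ cannot be removed, even when the Hawkes process is known and observed and $g$ is analytic (Theorem 4.1). This determines the minimax rate when $n\Delta^2\le1\le n\Delta$. That range covers the sampling regime in which [1] states its rate.

The idea is as follows. The functions $\sigma$ and $a$ are seen with little noise. The variance term $D_m/(n\Delta)$ comes from the random positions at which jumps occur. Since $N$ is independent of $W$, such a position is the endpoint of a diffusion run for an independent time $t$. We replace it by its conditional density. The squared $L^2$ norm of this density is of order $t^{-1/2}$, which is integrable at zero, so the total variance no longer depends on a bandwidth.

The conditional density is unknown, and we learn it from the jump-free pieces of the path. To deal with invisible jumps, we use only pieces that stay in a region where $a$ is large enough.

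This mechanism disappears if the jump rate depends on the current state. In that case the rate of [1] cannot be improved (Proposition 4.3).

### 1.3 Plan of the paper

Section 2 states the assumptions and checks them for Hawkes inputs. Section 3 defines the estimators and gives the upper bound. Section 4 gives the lower bounds, and Section 5 discusses their scope. The main results are proved in Section 6 and the technical ones in Appendix A.

## 2 Framework and Assumptions

We estimate on $A=[0,1)$. An affine change of the state variable covers any bounded interval. For an interval $J$, let $3J$ be the concentric interval that is three times as long.

We write $\|\cdot\|$ for the norm of $L^2(A)$, and $\|\phi\|_n^2=n^{-1}\sum_{i<n}(\phi^2\mathbf 1_A)(X_{i\Delta})$. For a random number or a random element $\xi$ of $L^2(A)$, we write $[\xi]_p$ for the $L^p(\mathbb P)$ norm of $|\xi|$ or $\|\xi\|$.

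### 2.1 Model assumptions

Fix constants $K\ge1$ and $K_p$, $p\ge1$.

**Assumption 1 (coefficients).** The functions $b,\sigma,a$ are $K$-Lipschitz, $|b(0)|\le K$, $|a|\le K$ and $1/K\le\sigma\le K$.

**Assumption 2 (input).** There is a filtration $(\mathcal H_t)$ with the following properties.

1. $X_0$ is $\mathcal H_0$-measurable, and $W$ is independent of $\mathcal H_\infty$.
2. $N$ is a simple counting process with $N_0=0$ and $(\mathcal H_t)$-intensity $\lambda_{t-}$, where $\lambda\ge1/K$ is adapted and càdlàg.
3. The sum $V$ of $\lambda_0$ and the total variation of $\lambda$ on $[0,1]$ satisfies $[V]_p\le K_p$ for all $p$.

**Assumption 3 (stationary regime).**

1. The process $(X,\lambda,dN)$ is stationary.
2. Its $\beta$-mixing coefficient between times up to $u$ and times from $u+t$ on is at most $Ke^{-t/K}$, for all $u,t\ge0$.
3. $\mathbb P(X_0\in I,\ N_1=0)\ge|I|/K$ for every interval $I\subset3A$.

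Let $\mathcal C$ be the class of these models. Unless stated otherwise, the constants $c,C,C_p$ depend only on $K$ and $(K_p)$. The Burkholder–Davis–Gundy (BDG) inequality gives $[N_1-\int_0^1\lambda_t\,dt]_p\le C_p[N_1]_{p/2}^{1/2}$ for $p\ge2$. By induction, $[N_1]_p\le C_p$.

### 2.2 The Hawkes process

We call $N$ a *Hawkes input* if $N=\sum_{j\le M}N^{(j)}$, where the components have stationary intensities satisfying

$$d\lambda^{(i)}_t=-\alpha(\lambda^{(i)}_t-\zeta_i)\,dt+\sum_{j}c_{ij}\,dN_t^{(j)} .$$

Here $\alpha,\zeta_i,c_{ij}>0$, and the matrix $(c_{ij}/\alpha)$ is invertible with spectral radius less than one. Then $\lambda=\sum_i\lambda^{(i)}$.

**Proposition 2.1.** *Let $N$ be a Hawkes input, independent of $W$, and let Assumption 1 hold. Suppose that $a$ is differentiable, that $b$ and $\sigma$ are $C^2$ with second derivatives of polynomial growth, and that $xb(x)\le-dx^2$ for some $d>0$ and all large $|x|$. Then the stationary solution of (1) belongs to $\mathcal C$ for suitable constants.*

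These are the hypotheses of [1], with $d>0$ and with $\sigma$ bounded away from zero. The latter is also assumed in [6], on which [1] relies for ergodicity.

### 2.3 The invariant density

**Lemma 2.2.** *Assume Assumptions 1, 2 and 3.1. Then the measures $\mathbb P(X_0\in dx)$ and $\mathbb E[\lambda_0;X_0\in dx]$ have densities $\pi$ and $m$. On $3A$, these are bounded by $C$ and $C$-Lipschitz.*

Assumption 3.3 gives $\pi\ge1/K$ on $3A$. Hence $f=m/\pi$ and $g$ are bounded and Lipschitz there, uniformly over $\mathcal C$.

## 3 Estimation procedure

### 3.1 Preliminary estimators

If $\min(n\Delta/4,1/\Delta)<256$, set $\widehat g=\widehat f=0$. Otherwise, let $r$ be the largest power of $256$ not exceeding this minimum, and put

$$\delta=\lfloor1/(r\Delta)\rfloor\Delta,\qquad t_i=i\delta,\qquad Y_i=X_{t_i}\quad(0\le i\le4r^2),\qquad h=r^{-1/2}.$$

The $Y_i$ are observed, and

$$\frac1{2r}\le\delta\le\frac1r,\qquad \frac1r\le1024\Big(\frac1{n\Delta}+\Delta\Big). \tag{3}$$

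*Step* $i$ is the interval $(t_i,t_{i+1}]$. We group the steps into consecutive *blocks* of $r$ steps. *Bins* and *cells* are the half-open dyadic intervals of lengths $h$ and $1/r$ respectively. A ratio with zero denominator is set to zero.

Let $D_i=\mathbf 1\{|Y_{i+1}-Y_i|>r^{-1/4}\}$. For $x$ in a bin $I\subset3A$ and a sequence $z=(z_i)$, define

$$H[z](x)=\frac1{r^2h}\sum_{i<r^2}z_i\mathbf 1_I(Y_i),\qquad \widehat\pi=H[1],\qquad \widetilde g=\frac{H[(Y_{i+1}-Y_i)^2/\delta]}{\widehat\pi},\qquad \widetilde f=\frac{H[D_i/\delta]}{\widehat\pi}.$$

Thus $\widetilde g$ is the least-squares estimator of [1] on a space of histograms.

For $x\in I$, let $\widehat a(x)$ be the $r^{1/4}$-th largest of the numbers $|Y_{i+1}-Y_i|$ with $i<r^2$ and $Y_i\in I$. If there are fewer such numbers, let $\widehat a(x)=0$. This estimates $|a(x)|$.

### 3.2 A local estimator of $m$

Fix a dyadic interval $J\subset A$ of length $\ell\ge r^{-1/8}$. Cut each block into *windows* of $w=r\ell^2$ consecutive indices. Within each window, define *stretches* as follows.

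- The first stretch starts at the first index $i$ with $Y_i\in J$.
- A stretch started at $i$ ends at the first index $i+j$, $j\ge0$, such that $D_{i+j}=1$, or $Y_{i+j+1}\notin3J$, or $i+j$ is the last index of the window.
- The next stretch starts at the first later index of the window at which $Y$ is in $J$.

Every index $i$ with $Y_i\in J$ belongs to exactly one stretch. A stretch from $i$ to $i+j$ is *complete* if $D_{i+j}=1$. Its *type* is $(B,j)$, where $B$ is the cell containing $Y_i$.

Let $e(y)$ be the function $h^{-1}\mathbf 1_I$ if $y$ lies in a bin $I\subset J$, and let $e(y)=0$ if $y\notin J$. Put

$$G_{i,j}=\{D_i=\dots=D_{i+j-1}=0,\ \ Y_{i+1},\dots,Y_{i+j}\in3J\},\qquad G_{i,0}=\Omega .$$

For cells $B\subset J$ and $0\le j<w$, define

$$\widehat\nu(B,j)=\frac1{r^2\delta}\,\#\{\text{complete stretches of type }(B,j)\text{ in the first }r\text{ blocks}\},$$

$$\widehat q(B,j)=\frac1r\sum_{2r^2\le i<3r^2}\mathbf 1_B(Y_i)\mathbf 1_{G_{i,j}},\qquad \widehat v(B,j)=\frac1r\sum_{2r^2\le i<3r^2}\mathbf 1_B(Y_i)\mathbf 1_{G_{i,j}}\,e(Y_{i+j}).$$

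The ratio $\widehat\mu=\widehat v/\widehat q$ is the empirical density, on $J$, of the position reached from $B$ after $j$ steps with no detected jump and no exit from $3J$. The local estimator is

$$\widehat m_J=\sum_{B,j}\widehat\nu(B,j)\,\widehat\mu(B,j).$$

Let $k_i$ be the true number of jumps of $N$ in step $i$, and let $\epsilon_i=\mathbf 1\{k_i\ge1\}$. Replacing $D_i$ by $\epsilon_i$ throughout this subsection gives oracle quantities $\nu^\circ,q^\circ,v^\circ,\mu^\circ$ and $m_J^\circ$.

**Proposition 3.1.** *In every model of $\mathcal C$, and for every such $J$,*

$$\mathbb E\|m_J^\circ-m\mathbf 1_J\|^2\le\frac C{r\ell^3}.$$

The bound deteriorates on short intervals. We will use a short interval only where $|a|$ is of order $\ell$, and the factor $a^2$ in $g$ then compensates.

### 3.3 The final estimator

Call a dyadic interval $J\subset A$ *eligible* if $|J|\ge r^{-1/8}$ and $\widehat a\ge|J|$ on $3J$. Select the maximal eligible intervals. They are disjoint, and we denote their union by $U$.

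Set $\widehat f=\widehat m_J/\widehat\pi$ on each selected $J$, and $\widehat f=0$ outside $U$. Then put

$$\widehat g=\widetilde g+\widehat a^2\,(\widehat f-\widetilde f)\,\mathbf 1_U .$$

Finally, truncate both $\widehat g$ and $\widehat f$ to $[0,r]$. The construction uses none of the constants of the class.

**Theorem 3.2.** *For all $n\ge1$, all $\Delta\in(0,1]$ and every model in $\mathcal C$,*

$$\mathbb E\|\widehat g-g\|^2+\mathbb E\|\widehat g-g\|_n^2\le C\Big(\frac1{n\Delta}+\Delta\Big).$$

*If moreover $|a|\ge a_0>0$ on $A$, the same bound holds for $\widehat f-f$, with $C$ depending also on $a_0$.*

The statement on $f$ needs some condition on $a$. Indeed, if $a\equiv0$, the law of $X$ does not depend on the input.

## 4 Lower bounds

**Theorem 4.1.** *Fix a Hawkes input of any dimension. For $|\theta|\le1$, consider the stationary model with $b(x)=\theta-x$ and $\sigma=a=1$. These models belong to a single class $\mathcal C$, and their functions $g_\theta$ are translates of one real-analytic function. There is $c>0$, depending on the input, such that for all $T\ge1$*

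$$\inf_{\widehat g}\ \sup_{|\theta|\le1}\ \mathbb E_\theta\|\widehat g-g_\theta\|^2\ge\frac cT .$$

*The infimum is over all functions of $(X_t)_{0\le t\le T}$ and of the whole input. The same bound holds for $f$.*

Combining Theorems 3.2 and 4.1 gives the minimax rate.

**Corollary 4.2.** *Let $\mathcal C'\subset\mathcal C$ contain one of the families of Theorem 4.1. If $n\Delta^2\le1\le n\Delta$, then*

$$\frac c{n\Delta}\le\inf_{\widehat g}\ \sup_{\mathcal C'}\ \mathbb E\|\widehat g-g\|^2\le\frac C{n\Delta},$$

*where $c$ depends on that family. The same holds for $f$ if $|a|\ge a_0>0$ on $A$ throughout $\mathcal C'$.*

For example, $\mathcal C'$ may consist of the models of $\mathcal C$ that have a Hawkes input of a given dimension and whose $g$ lies in a sufficiently large Besov ball on $A$. The rate depends neither on the dimension nor on the smoothness.

We next drop Assumption 2 and let the jump rate depend on the state. Take $b(x)=-x$ and $\sigma=a=1$, and let $N$ have intensity $\zeta(X_{t-})$, with no self-excitation. In the stationary regime, $f=\zeta$ and $g=1+\zeta$.

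**Proposition 4.3.** *Let $s\ge1$ and $0<\kappa\le1/2$. There are $c,T_0>0$, depending only on $s$, such that for $T\ge\max(T_0,\kappa^{-2})$*

$$\inf_{\widehat g}\ \sup_{\|\zeta-1\|_{C^s}\le\kappa}\ \mathbb E_\zeta\|\widehat g-g\|^2\ge c\,\kappa^{2/(2s+1)}\,T^{-2s/(2s+1)} .$$

*The infimum is over all functions of $(X_t)_{0\le t\le T}$.*

This is the usual rate for a state-dependent event rate (compare [12]), and the proof is the standard hypercube argument. We include it for contrast with Corollary 4.2. A state dependence of any size $\kappa\gg T^{-1/2}$ already rules out the parametric rate.

## 5 Discussion

The nonparametric rate in [1] is the rate needed when the jump intensity may be an arbitrary smooth function of the state. With an input independent of $W$, as in [1] itself, the optimal rate is parametric.

Our results have three limits. We treat regular grids only. We do not claim that the term $\Delta$ is optimal when $n\Delta^2\to\infty$. Finally, the estimator was designed for the proof: it discards data, and we have not studied its numerical behaviour.

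## 6 Proofs

Put

$$\mathcal F_t=\mathcal H_t\vee\sigma(W_s:s\le t),\qquad \mathcal G_t=\mathcal H_\infty\vee\sigma(W_s:s\le t).$$

The process $N$ keeps its intensity in $(\mathcal F_t)$. In $(\mathcal G_t)$, all jump times are known at time $0$, and $W$ is still a Brownian motion.

Let $p_t$ be the transition density of the *free diffusion*, that is, of (1) with $a=0$. For a Lipschitz drift and a bounded, uniformly elliptic Hölder volatility, Theorem 1.2 of [14] gives Gaussian upper bounds for $p_t$ and $t^{1/2}|\partial_yp_t|$, centred on the flow of a mollified drift. Under Assumption 1 they imply, for $t\le2$ and all $y,z$,

$$p_t(y,z)\le Ct^{-1/2},\qquad \int|\partial_yp_t(y,z)|\,dz\le Ct^{-1/2}. \tag{4}$$

We use three lemmas, which are proved in the appendix.

**Lemma 6.1.** *For any step $\delta\le1$ and any interval $I$ with $|I|\ge\delta$, the variable*

$$L(I)=\frac\delta{|I|}\sum_{0\le i\delta\le2}\mathbf 1_I(X_{i\delta})$$

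*satisfies $[L(I)]_p\le C_p$.*

**Lemma 6.2.** *Let $\tau\in[1/2,1]$, and let $\xi$ be a function of $(X,\lambda,N)$ on $[0,2\tau]$. Let $\bar\xi$ be the mean of its shifts by $R$ consecutive multiples of $\tau$. If $\xi$ is real and $p\ge2$, then*

$$[\bar\xi-\mathbb E\xi]_p\le C_pR^{-1/2}[\xi]_{p+1}.$$

*If $\xi$ takes values in $L^2(A)$, this holds for $p=2$.*

We apply Lemma 6.2 with $\tau=r\delta$ and $R=r$, and we call $\xi$ the *block variable*.

**Lemma 6.3.** *For $x$ in a bin $I\subset3A$,*

$$[\widehat\pi(x)-\pi(x)]_p\le C_pr^{-1/2},\qquad \big[H[k_i/\delta](x)-m(x)\big]_2\le Cr^{-1/4},\qquad \Big|\frac{\mathbb E[\epsilon_0\mathbf 1_I(Y_0)]}{\delta h}-m(x)\Big|\le Cr^{-1/2}.$$

### 6.1 Proof of Proposition 3.1

In this proof, the stretches and the events $G_{i,j}$ are the oracle ones. Put

$$\nu=\mathbb E\nu^\circ,\qquad q=\mathbb Eq^\circ,\qquad \mu=\mathbb Ev^\circ/q,\qquad \gamma_j=((j+1)\delta)^{-1/4}.$$

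For $j<w$ we have $\gamma_j\ge1$. Sums without indices run over $(B,j)$. We use the decomposition

$$m_J^\circ-m\mathbf 1_J=\Big(\sum\nu\mu-m\mathbf 1_J\Big)+\sum(\nu^\circ-\nu)\mu^\circ+\sum\nu(\mu^\circ-\mu). \tag{5}$$

**The killed kernel.** Let $Q(y,dz)=p_\delta(y,z)\mathbf 1_{3J}(z)\,dz$. The jump times are $\mathcal G_0$-measurable, so for bounded $\phi$

$$\mathbb E\big[\mathbf 1_{G_{i,j}}\phi(Y_{i+j})\mid\mathcal G_{t_i}\big]=\mathbf 1\{N_{t_{i+j}}=N_{t_i}\}\,Q^j\phi(Y_i). \tag{6}$$

The free diffusion started in $J$ stays in $3J$ up to time $\ell^2$ with probability at least $c_0>0$. To see this, note that $b$ is bounded on $3A$, so Girsanov's theorem and the Cauchy–Schwarz inequality reduce the claim to $b=0$. The displacement is then a Brownian motion run for a time at most $K^2\ell^2$, and the claim follows by scaling.

Hence $Q^j1\ge c_0$ on $J$ for $j<w$. With (6) and Assumption 3.3, this gives

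$$q(B,j)\ge c_1:=c_0/K. \tag{7}$$

For $j\ge1$, (4) gives

$$\|Q^je(y)\|^2=h^{-1}\sum_{I\subset J}Q^j(y,I)^2\le C(j\delta)^{-1/2}.$$

Also $\|e(y)\|\le h^{-1/2}\le\gamma_0$. So $\|Q^je(y)\|\le C\gamma_j$ for all $j$ and $y$.

Put $\mu_j=Q^je/Q^j1$ on $J$, and let $y,y'$ be in the same cell. By (4), the total variation distance between $Q(y,\cdot)$ and $Q(y',\cdot)$ is at most $C\delta^{-1/2}/r\le Cr^{-1/2}$. Writing $Q^j=QQ^{j-1}$, we get

$$\|\mu_j(y)-\mu_j(y')\|\le Cr^{-1/2}\gamma_j\qquad(j\ge1).$$

For $j=0$ this difference is zero, because each cell lies in one bin. By (6), $\mu(B,j)$ is a weighted average of the $\mu_j(y)$ over $y\in B$. Therefore

$$\|\mu(B,j)\|\le C\gamma_j,\qquad \|\mu_j(y)-\mu(B,j)\|\le Cr^{-1/2}\gamma_j\quad(y\in B). \tag{8}$$

**The lengths of the stretches.** Let $R_B$ be the number of stretches of the first block that start in $B$. The event that a stretch starts at $i$ belongs to $\mathcal F_{t_i}$.

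Given $\mathcal G_{t_i}$, such a stretch has probability at least $c_0$ of ending at a jump or at the end of its window. At most $N_1+\ell^{-2}$ stretches of the block end in these two ways. Thus

$$\mathbb E\Big[\sum_BR_B\Bigm|\mathcal H_\infty\Big]\le(N_1+\ell^{-2})/c_0 .$$

Now bound $\epsilon_{i+j}$ by $k_{i+j}$, replace $k_{i+j}$ by its compensator, and use $\lambda\le V$ on $[0,1]$. We obtain

$$\nu(B,j)\le2\delta\,\nu^*(B),\qquad\text{where }\nu^*(B)=\mathbb E[R_BV]\ \text{ and }\ \sum_B\nu^*(B)\le C\ell^{-2}. \tag{9}$$

Since $w\delta\le\ell^2$, it follows that

$$\sum\nu(B,j)\gamma_j^p\le C\ell^{-p/2}\qquad(0\le p\le7/2). \tag{10}$$

**The first term of (5).** An index $i$ with $Y_i\in J$ and $\epsilon_i=1$ is the last index of a complete stretch. Complete stretches that end outside $J$ have $e=0$ at their endpoint. Hence

$$\frac{\mathbb E[\epsilon_0e(Y_0)]}\delta=\frac1{r\delta}\,\mathbb E\sum_{\text{complete}}e(Y_{i+j})=\frac1{r\delta}\,\mathbb E\sum_{\text{complete}}\mu_j(Y_i),$$

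where the sums run over the complete stretches of the first block, from $i$ to $i+j$.

For the second equality, fix $i$ and $j$ and condition on $\mathcal G_{t_i}$. The start of a stretch at $i$ and the value of $\epsilon_{i+j}$ are then known. Apply (6) with $\phi=e$ on one side and with $\phi=1$ on the other, and use $Q^je=\mu_jQ^j1$.

By Lemma 6.3, the left side is within $Cr^{-1/2}$ of $m\mathbf 1_J$. By (8) and (10), the right side is within $Cr^{-1/2}\ell^{-1/2}$ of $\sum\nu\mu$. So the first term of (5) has norm at most $Cr^{-1/2}\ell^{-1/2}$.

**The empirical kernel.** Fix $(B,j)$ and put

$$\rho=v^\circ-\mu q^\circ=(\mu^\circ-\mu)q^\circ .$$

This variable is centred. The block variable of $q^\circ$ is at most $2L(B)$, and that of $\rho$ has norm at most $4h^{-1/2}L(B)$. Lemmas 6.1 and 6.2 give

$$[q^\circ-q]_p\le C_pr^{-1/2},\qquad [\rho]_2^2\le\frac C{rh}. \tag{11}$$

We always have $\|\mu^\circ-\mu\|\le2h^{-1/2}$. Splitting according to whether $q^\circ\ge c_1/2$, we deduce from (7) and (11) that $[\mu^\circ-\mu]_2^2\le C/(rh)$. Hence

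$$[\mu^\circ-\mu]_4^4\le\frac C{rh^2}=C. \tag{12}$$

**The second term of (5).** The observations defining $\nu^\circ$ and $\mu^\circ$ are separated by a time at least $r/2$. By Berbee's coupling [3], we may take them independent, outside an event of probability at most $Ke^{-r/(2K)}$. All terms are bounded by a power of $r$, so that event is negligible.

Given $\mu^\circ$, the term is a centred mean with block variable $(r\delta)^{-1}\sum_{\text{complete}}\mu^\circ(B,j)$. This sum has at most $N_1$ terms, so its norm is at most

$$2N_1^{5/7}\Big(\sum_{\text{complete}}\|\mu^\circ(B,j)\|^{7/2}\Big)^{2/7}.$$

By Hölder's inequality with $\frac13=\frac1{21}+\frac27$, the conditional $[\cdot]_3$ norm of the block variable is at most $C(\sum\nu\|\mu^\circ\|^{7/2})^{2/7}$. By (8) and (12), $\mathbb E\|\mu^\circ(B,j)\|^{7/2}\le C\gamma_j^{7/2}$. Lemma 6.2, Jensen's inequality and (10) now give

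$$\mathbb E\Big\|\sum(\nu^\circ-\nu)\mu^\circ\Big\|^2\le\frac Cr\Big(\sum\nu\gamma_j^{7/2}\Big)^{4/7}\le\frac C{r\ell}.$$

**The third term of (5).** Write

$$\mu^\circ-\mu=\frac\rho q-(\mu^\circ-\mu)\frac{q^\circ-q}q .$$

By (7), (11) and (12), the last product has $[\cdot]_2$ norm at most $Cr^{-1/2}$. Since $\sum\nu\le C$, it contributes at most $Cr^{-1/2}$.

The sum $\sum\nu\rho/q$ is a centred mean with block variable

$$\xi=\sum_{i<r}\sum_B\mathbf 1_B(Y_i)\sum_{j<w}\frac{\nu(B,j)}{q(B,j)}\mathbf 1_{G_{i,j}}\big(e(Y_{i+j})-\mu(B,j)\big).$$

On a bin $I\subset J$, the nonnegative function $\delta\sum_{j<w}e(Y_{i+j})$ is at most $L(I)$. This is where averaging over the lag removes the factor $h^{-1/2}$. By (7)–(9),

$$\|\xi\|\le C\sum_B\nu^*(B)L(B)\Big\{\Big(h\sum_{I\subset J}L(I)^2\Big)^{1/2}+\delta\sum_{j<w}\gamma_j\Big\}.$$

By Lemma 6.1, the expression in braces has $[\cdot]_6$ norm at most $C\ell^{1/2}$. So $[\xi]_3\le C\ell^{-3/2}$, and Lemma 6.2 gives

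$$\mathbb E\Big\|\sum\nu\rho/q\Big\|^2\le\frac C{r\ell^3}.$$

This completes the bound on (5). ∎

### 6.2 Proof of Theorem 3.2

By (3), it suffices to bound the risks by $C/r$. The estimators and the targets are bounded when $r$ is bounded, so we may assume that $r$ is large. Then $f$ and $g$ take values in $[0,r]$, and truncation can only reduce the error.

**A good event.** Put $u=r^{1/100}$. Let $\Omega_0$ be the event on which the following four statements hold.

- (a) In each of the $4r$ blocks, there are at most $u$ jumps, $\lambda\le u$, and at most $u$ of the $Y_i$ lie in any given cell of $A$. On each step, $\int\sigma(X)\,dW$ oscillates by at most $r^{-1/3}$.
- (b) At most $u^3$ jumps are not the first jump of their step.
- (c) For each bin $I\subset3A$, we have $\widehat\pi\ge1/(2K)$ on $I$, and the steps $i<r^2$ with $Y_i\in I$ contain at least $r^{1/2}/(16K^2)$ jumps.
- (d) $q^\circ(B,j)\ge c_1/2$ for all $J$, $B$ and $j$.

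We claim that $\mathbb P(\Omega_0^c)\le Cr^{-3}$. The number of conditions is polynomial in $r$. So (a), (d) and the first part of (c) follow from Markov's inequality with high moments, using Lemmas 6.1 and 6.3, (11) and BDG.

For the remaining conditions, let $Z$ be a counting process with continuous compensator $\Gamma$. The exponential supermartingales of $Z$ give, at any fixed time,

$$\mathbb P(Z\ge x,\ \Gamma\le y)\le e^{2y-x},\qquad \mathbb P(Z\le y/4,\ \Gamma\ge y)\le e^{-y/4}.$$

On (a), the jumps counted in (b) have compensator at most $4ru\cdot\delta u\le4u^2$. When $\widehat\pi\ge1/(2K)$, the jumps counted in (c) have compensator at least $r^{1/2}/(4K^2)$. This proves the claim.

After truncation, $\Omega_0^c$ contributes at most $Cr^2\cdot r^{-3}$ to the risks. From now on we work on $\Omega_0$, with the untruncated estimators.

**The selected intervals.** Call a step *multiple* if $k_i\ge2$. By (b), there are at most $u^3$ multiple steps, and they contain at most $2u^3$ jumps. If $Y_i\in3A$, then (a) and Gronwall's lemma give $|Y_{i+1}-Y_i|\le Cu$, and

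$$|Y_{i+1}-Y_i-k_ia(Y_i)|\le Cr^{-1/3}\qquad\text{if }k_i\le1. \tag{13}$$

By (c), at least $r^{1/4}$ of the steps $i<r^2$ starting in a given bin have exactly one jump. Fewer than $r^{1/4}$ steps are multiple. So (13) yields

$$\sup_{3A}\big|\widehat a-|a|\big|\le Cr^{-1/3}. \tag{14}$$

Let $J$ be selected and have length $\ell$. Then $|a|\ge\ell/2$ on $3J$. If $J\ne A$, its dyadic parent is not eligible, so $\widehat a<2\ell$ at some point within distance $4\ell$ of every point of $J$. Since $a$ is Lipschitz and bounded, $|a|\le C_0\ell$ on $J$ in all cases. The same argument gives $|a|\le Cr^{-1/8}$ on $A\setminus U$. Consequently

$$\sup_A\big|a^2-\widehat a^2\mathbf 1_U\big|\le Cr^{-1/4}. \tag{15}$$

Let $\mathcal J$ be the deterministic family of dyadic intervals $J\subset A$, of length $\ell\ge r^{-1/8}$, such that $|a|\ge\ell/2$ on $3J$ and $|a|\le C_0\ell$ on $J$. It contains all the selected intervals. A point $x$ belongs only to members whose length is between $|a(x)|/C_0$ and $2|a(x)|$, hence to boundedly many of them. So

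$$\sum_{J\in\mathcal J}|J|\le C. \tag{16}$$

**Detection errors.** Let $J\in\mathcal J$. By (13), $D_i=\epsilon_i$ whenever $Y_i\in3J$ and step $i$ is not multiple. The construction of $\widehat m_J$ uses $D_i$ only when $Y_i\in3J$. So it differs from the oracle construction only because of the blocks that contain a multiple step, and there are at most $u^3$ of these.

In either construction, a block contains at most $u$ complete stretches. It also contains at most $u$ indices with $Y_i$ in a given cell. Hence $\sum\nu^\circ\le2u$, and

$$\sum|\widehat\nu-\nu^\circ|\le\frac{Cu^4}r,\qquad |\widehat q-q^\circ|\le\frac{Cu^4}r,\qquad \|\widehat v-v^\circ\|\le\frac{Cu^4h^{-1/2}}r .$$

Using (d) and $\|\widehat\mu\|\le h^{-1/2}$, we obtain

$$\|\widehat m_J-m_J^\circ\|\le Cu^5r^{-3/4}\le Cr^{-1/2}.$$

On $J$ we have

$$\frac{\widehat m_J}{\widehat\pi}-f=\frac{\widehat m_J-m-f(\widehat\pi-\pi)}{\widehat\pi}.$$

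So Proposition 3.1, Lemma 6.3 and (c) give

$$\mathbb E\Big[\mathbf 1_{\Omega_0}\big\|(\widehat m_J/\widehat\pi-f)\mathbf 1_J\big\|^2\Big]\le\frac C{r\ell^3}\qquad(J\in\mathcal J). \tag{17}$$

If $|a|\ge a_0$ on $A$, then $U=A$ for large $r$, and all members of $\mathcal J$ have length at least $a_0/C_0$. Summing (17) proves the $L^2$ bound for $\widehat f$.

**The risk of $\widehat g$.** Let $f^\circ=H[k_i/\delta]/\widehat\pi$. Then

$$\widehat g-g=\underbrace{\widetilde g-\sigma^2-a^2f^\circ}_{E_1}+\underbrace{(a^2-\widehat a^2\mathbf 1_U)(f^\circ-f)}_{E_2}+\underbrace{\widehat a^2\mathbf 1_U(f^\circ-\widetilde f)}_{E_3}+\underbrace{\widehat a^2\mathbf 1_U(\widehat f-f)}_{E_4}.$$

*The term $E_4$.* On a selected interval, $\widehat a\le C\ell$. By (16) and (17),

$$\mathbb E[\mathbf 1_{\Omega_0}\|E_4\|^2]\le C\sum_{J\in\mathcal J}\frac{|J|^4}{r|J|^3}\le\frac Cr .$$

*The term $E_2$.* Lemma 6.3 and (c) give $\mathbb E[\mathbf 1_{\Omega_0}\|f^\circ-f\|^2]\le Cr^{-1/2}$. With (15), this gives $\mathbb E[\mathbf 1_{\Omega_0}\|E_2\|^2]\le C/r$.

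*The term $E_3$.* On each bin, $E_1$ and $E_3$ are sums over the steps starting in that bin, divided by $r^2h\delta\widehat\pi\ge crh$. A multiple step contributes at most $Cu^2$ to either sum. All the multiple steps together therefore contribute a function of squared norm at most

$$Ch\Big(\frac{u^5}{rh}\Big)^2\le\frac Cr .$$

Only multiple steps contribute to $E_3$, so this bounds $E_3$.

*The term $E_1$.* It remains to treat the other steps. For $x$ in a bin $I\subset A$, put

$$Z_i=\mathbf 1\{Y_i\in I,\ k_i\le1\}\big((Y_{i+1}-Y_i)^2-\sigma^2(x)\delta-a^2(x)k_i\big).$$

Condition on $\mathcal G_{t_i}$. If $k_i=0$, the increment has second moment $\sigma^2(Y_i)\delta+O(\delta^{3/2})$ and fourth moment $O(\delta^2)$. If $k_i=1$, it equals $a(Y_i)$ up to an error of order $\delta^{1/2}$ in $L^4$. With $z_i=\mathbf 1_I(Y_i)(\delta+k_i)$, it follows that

$$|\mathbb E[Z_i\mid\mathcal G_{t_i}]|\le Cr^{-1/2}z_i,\qquad \mathbb E[Z_i^2\mid\mathcal G_{t_i}]\le Cr^{-1}z_i .$$

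Lemma 6.3 gives $[\sum_{i<r^2}z_i]_2\le Crh$. Splitting $\sum Z_i$ into its predictable part and a martingale, we get

$$\Big[\sum_{i<r^2}Z_i\Big]_2\le Cr^{-1/2}\,rh+Ch^{1/2}\le Cr^{-1/2}\,rh .$$

Dividing by $crh$ and integrating over $x$ gives $\mathbb E[\mathbf 1_{\Omega_0}\|E_1\|^2]\le C/r$. This proves the $L^2$ bound for $\widehat g$.

**The empirical norm.** The estimator $\widehat g$ is constant on bins and $g$ is Lipschitz. Hence

$$\|\widehat g-g\|_n^2\le C\,\big(\|\widehat g-g\|^2+h^2\big)\max_{I\subset A}\frac1{nh}\sum_{i<n}\mathbf 1_I(X_{i\Delta}).$$

Apply Lemmas 6.1 and 6.2 on the original grid, with blocks of $\lfloor1/\Delta\rfloor$ steps and the last block completed. There are at least $r$ such blocks, so the maximum is at most $C$ outside an event of probability $Cr^{-3}$. On that event the loss is at most $Cr^2$. The same argument applies to $\widehat f$. ∎

### 6.3 Proof of Theorem 4.1

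Extend the input to a stationary process on $\mathbb R$, and put $S_t=\int_{(-\infty,t]}e^{-(t-s)}dN_s$. The stationary solution is

$$X_t=\theta+O_t+S_t,$$

where $O$ is an independent stationary Ornstein–Uhlenbeck process with variance $1/2$. The models are thus translates of one another, and Proposition 2.1 places them in a single class $\mathcal C$. Moreover $g_\theta=1+f_\theta$ and $f_\theta(x)=f_0(x-\theta)$, where

$$f_0(x)=\frac{\mathbb E[\lambda_0e^{-(x-S_0)^2}]}{\mathbb E[e^{-(x-S_0)^2}]}$$

is real-analytic.

In the cluster representation [10], both $\lambda_0-\sum_i\zeta_i$ and $S_0$ are sums of nonnegative contributions over a Poisson process of clusters. Both contributions are positive for every cluster born before time $0$. Campbell's formula gives

$$\operatorname{Cov}(\lambda_0,X_0)=\operatorname{Cov}(\lambda_0,S_0)>0 .$$

So $f_0$ is not constant. By analyticity, $\|f_0'\|>0$, and hence $\|g_\theta-g_0\|\ge c|\theta|$ for small $\theta$.

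Given the input, observing $X$ is the same as observing $\theta+O$. The Kullback–Leibler divergence between the parameters $\theta$ and $0$ is therefore $\theta^2(1+T/2)$. The first summand comes from the initial value and the second from Girsanov's formula. Take $\theta=c'T^{-1/2}$ with $c'$ small, and apply the two-point bound [17, Theorem 2.2]. ∎

### 6.4 Proof of Proposition 4.3

All the rates considered lie in $[1/2,3/2]$. The function $1+x^2$ therefore satisfies a geometric drift condition with constants that do not depend on $\zeta$. The transition kernel at time $1$ dominates $e^{-3/2}$ times the Ornstein–Uhlenbeck kernel.

Harris' theorem [9] then gives invariant laws $\pi_\zeta$ with uniformly bounded second moments. It also gives convergence to $\pi_\zeta$ from $x$, in total variation, with error at most $C(1+x^2)e^{-ct}$. The proof of Lemma 2.2 for $\pi$ uses only Assumption 1, stationarity and a bound on $\mathbb EN_1$. So the densities of the $\pi_\zeta$ are uniformly bounded on $A$.

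Fix a nonzero smooth function $\psi$, supported in $(0,1)$ and with a sufficiently small $C^s$ norm. For $\omega\in\{0,1\}^D$, the function

$$\zeta_\omega(x)=1+\kappa D^{-s}\sum_{k<D}\omega_k\psi(Dx-k)$$

satisfies $\|\zeta_\omega-1\|_{C^s}\le\kappa$.

Let $\omega$ and $\omega'$ differ in one coordinate, and start both processes from $\pi_{\zeta_\omega}$ at time $-T$. By Girsanov's formula for point processes, their Kullback–Leibler divergence on $[-T,T]$ is at most

$$CT\int(\zeta_\omega-\zeta_{\omega'})^2\,d\pi_{\zeta_\omega}\le CT\kappa^2D^{-2s-1}.$$

On $[0,T]$, the first process is stationary, and the second is within $Ce^{-cT}$ of its stationary version.

Take $D=\lceil C_1(\kappa^2T)^{1/(2s+1)}\rceil$, with $C_1$ and $T_0$ large. Then the two stationary laws on $[0,T]$ are within $1/2$ in total variation. Assouad's lemma [17, Theorem 2.12] bounds the minimax risk below by $c\kappa^2D^{-2s}$, which is the claim. ∎

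## A Appendix

### A.1 Proof of Lemma 2.2

Let $\Theta$ be either the constant $1$ or the process $\lambda$, and put $\eta(dx)=\mathbb E[\Theta_0;X_0\in dx]$. For $\phi\in C_c^\infty$, apply Itô's formula to $\Theta_t\phi(X_t)$ on $[0,1]$ and take expectations. By stationarity,

$$\Big|\int\big(\tfrac12\sigma^2\phi''+b\phi'\big)\,d\eta\Big|\le\|\phi\|_\infty\,\mathbb E\Big[\int_{(0,1]}|d\Theta_t|+2N_1\sup_{[0,1]}\Theta\Big]\le C\|\phi\|_\infty .$$

So the distribution $F=\frac12(\sigma^2\eta)'-b\eta$ is a function of total variation at most $C$. Testing it against one fixed bump function of integral one gives $\sup|F|\le C$.

On a bounded interval, $(\sigma^2\eta)'=2F+2b\eta$ is then a measure of bounded mass. Thus $\sigma^2\eta$ is a function with bounded variation and bounded integral, so it is bounded. The same identity now shows that its derivative is bounded. Dividing by $\sigma^2$ gives the result. ∎

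### A.2 Proof of Proposition 2.1

We use three known facts about the stationary Markov process $(X,\lambda^{(1)},\dots,\lambda^{(M)})$:

- its intensities have moments of all orders [1, Proposition 2.1];
- it is exponentially $\beta$-mixing ([6]; see [1, Section 2.3]);
- the density of $X_0$ is bounded away from zero on compact sets [6, Proposition 3.7].

We have $\lambda\ge\sum_i\zeta_i$. The total variation of $\lambda$ on $[0,1]$ is at most $\alpha\int_0^1\lambda_t\,dt+N_1\max_j\sum_ic_{ij}$, which has all moments. This gives Assumption 2.

The jumps of $N$ are the jumps of $\lambda$, so the mixing property gives Assumption 3.2.

Finally, $\lambda$ does not increase between jumps, so $\mathbb P(N_1=0\mid\mathcal H_0)\ge e^{-\lambda_0}$. Jensen's inequality gives

$$\mathbb P(X_0\in I,\ N_1=0)\ge\int_Ie^{-f(x)}\pi(x)\,dx .$$

On $3A$, $\pi$ is bounded below, and $f=m/\pi$ is bounded above by Lemma 2.2. This gives Assumption 3.3. ∎

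### A.3 Proof of Lemma 6.1

We condition on the last jump, as in the proof of [1, Lemma 2.2]. Fix $i$. For $j\ge i$, let $s_j$ be the later of $i\delta$ and the last jump time up to $j\delta$. By (4),

$$\mathbb P(X_{j\delta}\in I\mid\mathcal G_{i\delta})\le\min\{1,\ C|I|(j\delta-s_j)^{-1/2}\}.$$

There are at most $1+N_2$ jump-free intervals in $[i\delta,2]$. The sum of these bounds over each of them is at most $1+C|I|/\delta$. Hence

$$\mathbb E\Big[\frac\delta{|I|}\sum_{i\delta\le j\delta\le2}\mathbf 1_I(X_{j\delta})\Bigm|\mathcal G_{i\delta}\Big]\le C(1+N_2).$$

Expand $L(I)^p$ for an integer $p$, order the indices, and condition successively. This gives

$$\mathbb E[L(I)^p\mid\mathcal H_\infty]\le p!\,C^p(1+N_2)^p,$$

and $N_2$ has moments of all orders. ∎

### A.4 Proof of Lemma 6.2

The shifts $\xi_k$ form a stationary sequence with exponentially decreasing mixing coefficients. The real case is Rosenthal's inequality for strongly mixing sequences [7, Section 1.4.1, Theorem 2].

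In the Hilbert case, centre the variables. Berbee's coupling gives a copy $\xi_k^*$ of $\xi_k$ that is independent of $\xi_0$ and differs from $\xi_k$ with probability at most $Ce^{-ck}$. By Hölder's inequality,

$$|\mathbb E\langle\xi_0,\xi_k\rangle|=|\mathbb E\langle\xi_0,\xi_k-\xi_k^*\rangle|\le C[\xi]_3^2\,e^{-ck/3}.$$

Summing these covariances gives the result. ∎

### A.5 Proof of Lemma 6.3

The block variable of $\widehat\pi(x)$ is at most $2L(I)$, and the bias is $O(h)$ by Lemma 2.2. This gives the first bound.

By stationarity, the total variation of $\lambda$ over one step has mean at most $C/r$. Therefore

$$\mathbb E[k_0\mathbf 1_I(Y_0)]=\delta\int_Im+O(\delta/r)=\delta h\,\big(m(x)+O(r^{-1/2})\big). \tag{18}$$

Using stationarity again,

$$\mathbb E[k_0(k_0-1)]=2\,\mathbb E\int_0^\delta N_t\lambda_t\,dt\le\frac{2\delta}r\,\mathbb E[N_1V]\le\frac{C\delta}r .$$

Since $0\le k_0-\epsilon_0\le k_0(k_0-1)$, this and (18) give the third bound.

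For the second bound, split $H[k_i/\delta](x)$ into its $(\mathcal F_t)$-compensator and a martingale. By (18), the martingale has variance at most $C/(rh)=Cr^{-1/2}$, and the compensator has mean $m(x)+O(r^{-1/2})$. The block variable of the compensator is at most $2L(I)V$, so its variance is at most $C/r$. ∎
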